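# The Price of Linearizing Wasserstein Regression with Gaussian Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to regress one probability distribution on another is to transform the response into a vector, estimate the conditional mean of that vector, and transform back. Okano and Imaizumi did this for multivariate Gaussians with the logarithmic map of the Wasserstein space. We determine how much a better transformation can gain. We compare the squared Wasserstein risk of such a method with the Bayes risk, at the population level and in the worst case over joint laws. For Gaussian responses on $\mathbb R^d$ and transformations into $\mathbb R^m$, the best ratio is $1+\Theta(\log d/\log m)$ when $d$ is large and $d(d+3)/2\le m\le\exp(d^{1/4})$. The lower bound covers every integrable transformation, even when it is designed for the response law and the linear model is exactly correct. The upper bound is attained by an explicit transformation that needs no reference measure and no eigenvalue bounds. For $d\ge2$, we also show that no finite-dimensional transformation always attains the Bayes risk, and that the worst-case ratio of the logarithmic map at the Fréchet mean has the order of that mean's condition number.

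## 1. Introduction

In distributional data analysis, each observation is a probability distribution and prediction errors are often measured in the Wasserstein metric. Since distributions do not form a linear space, many regression methods first move them into one. For univariate distributions nothing is lost in this step. The logarithmic map is an isometry onto a convex set, so regression in the tangent space [4] targets the conditional Fréchet mean, which is the best predictor under squared Wasserstein loss.

Okano and Imaizumi [13] extended this strategy to Gaussian distributions on $\mathbb R^d$. They send each distribution to a matrix space of dimension $d(d+3)/2$ by a map they call nearly isometric, and fit a linear model there. They give parametric rates for estimating the resulting regression map. In their experiments it predicts better than direct regression of means and covariance matrices.

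This paper studies the accuracy of the regression map itself. For $d\ge2$ it need not be the conditional Fréchet mean, and its excess risk remains however much data is available. One may hope to remove the excess with a better reference measure, another transformation, or more coordinates. We treat all these changes together, by allowing any transformation of the response into $\mathbb R^m$ and any map back.

Let $\rho_d(m)$ be the best worst-case ratio to the Bayes risk that such a method can guarantee when the conditional mean is known exactly. Our results are as follows.

1. For large $d$ and $d(d+3)/2\le m\le\exp(d^{1/4})$,
$$\rho_d(m)-1\asymp\frac{\log d}{\log m}.$$
For $d^{-1/4}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a universal constant, ratio $1+\varepsilon$ takes $d^{\Theta(1/\varepsilon)}$ coordinates. In particular, polynomially many coordinates cannot bring the ratio to one as $d\to\infty$.
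2. For every $d\ge2$, no finite-dimensional transformation attains the Bayes risk for all joint laws.
3. For every $d\ge2$, the worst-case ratio of the map of [13] is of order $\kappa$, the condition number of the covariance of the response's Fréchet mean. Even when its linear model is correct, its risk can exceed that of direct regression by a factor of order $\kappa$.

Section 2 gives background. Section 3 defines the class of methods and presents the last two results. Section 4 gives the lower bound, and Section 5 constructs a transformation that matches it. Section 6 concludes. Proofs are in the Appendix.

### 1.1. Related Studies

Averaging in a tangent space is a familiar substitute for a Wasserstein barycenter; see [16]. Von Lindheim [12] gives worst-case ratios, including a factor 2, for particular averaging algorithms. For Gaussians, averaging matrix square roots gives a factor 2 by an inequality of Araki and Yamagami [1], recently rederived in [10, Corollary 1.6]. This is the best dimension-free guarantee we know for a finite-dimensional transformation. We know of no earlier lower bound for this loss that covers all transformations.

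Transforming, regressing and decoding is the least squares surrogate approach to structured prediction [5]. The dimension needed for exact consistency is studied as convex calibration dimension [15] and elicitation complexity [7]. The argument for Proposition 2 is of the kind used there. Fréchet regression [14, 17] works with the responses themselves rather than a fixed number of transformed means, and our lower bounds do not apply to it.

The closest work in technique is the lower bound of Dagan and Feldman [6] for non-adaptive statistical queries. From it we take the idea of assigning two moment-matched laws to two hidden blocks and exchanging them. Moment matching against the absolute value goes back to [9, 3], and hiding a spectrum by a random rotation is used in matrix sketching [11]. Here the loss is prescribed, the transformed means are exact and possibly unbounded, and we need the sharp order of the exponent.

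### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm nuc}$ for the sum of singular values. The conjugate transpose of $X$ is $X^*$. For a signed measure $\sigma$, we write $\sigma(\phi)=\int\phi\,d\sigma$, and $\|\sigma\|_{TV}$ is the total mass of $|\sigma|$. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive universal constants, whose values may change.

## 2. Background

### 2.1. The Gaussian Space

Let $\mathcal G(\mathbb R^d)$ be the set of Gaussian distributions on $\mathbb R^d$, including degenerate ones. Their Wasserstein distance satisfies
$$d_W^2\big(N(a,A),N(a',B)\big)=\|a-a'\|^2+d_B^2(A,B),$$
$$d_B^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
If $A=XX^\top$ and $B=MM^\top$, the last trace equals $\|X^\top M\|_{\rm nuc}$. Moreover, $d_B(A,B)$ is the minimum of $\|X-M\|_F$ over square factors [2]. With $d_H(A,B)=\|A^{1/2}-B^{1/2}\|_F$, we have [1, 10]
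$$\tfrac12d_H^2\le d_B^2\le d_H^2.\tag{1}$$

A random Gaussian $\nu=N(a,A)$ is square integrable if $\mathbb E[\|a\|^2+\operatorname{tr}A]<\infty$. It then has a Fréchet mean, that is, a minimizer of $\mu\mapsto\mathbb E\,d_W^2(\nu,\mu)$ on $\mathcal G(\mathbb R^d)$.

We use the following standard criterion. If $\nu=N(0,A)$ with $A=SB_0S$, $S\succeq0$ and $\mathbb ES=I$, then $N(0,B_0)$ is a Fréchet mean. Indeed,
$$2\|B_0^{1/2}SM\|_{\rm nuc}\le\operatorname{tr}(SB_0)+\operatorname{tr}(SMM^\top),$$
with equality at $M=B_0^{1/2}$. By strict concavity of $X\mapsto\operatorname{tr}X^{1/2}$, any other Fréchet mean $N(0,B)$ satisfies $A^{1/2}(B-B_0)A^{1/2}=0$ almost surely.

### 2.2. The Tangent Space Model

Fix a nonsingular reference $\mu_*=N(a_*,\Sigma_*)$. The transformation of [13] and its left inverse are
$$\varphi_{\mu_*}N(a,A)=(a-S_Aa_*,\,S_A-I),\qquad S_A=\Sigma_*^{-1/2}(\Sigma_*^{1/2}A\Sigma_*^{1/2})^{1/2}\Sigma_*^{-1/2},$$
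$$\xi_{\mu_*}(u,V)=N\big(u+(V+I)a_*,\,(V+I)\Sigma_*(V+I)\big).$$
Pairs $(u,V)$ with $V$ symmetric carry the norm $\|(u,V)\|_{\mu_*}^2=\|u+Va_*\|^2+\operatorname{tr}(V\Sigma_*V)$.

Let $X$ and $Y$ be the transforms of a predictor $\nu_1$ and a response $\nu_2$ at their Fréchet means $\nu_{1\oplus}$ and $\nu_{2\oplus}$. The basic model of [13] assumes that $\mathbb E[Y\mid X]$ is linear in $X$. Its regression map sends $\nu_1$ to $\xi_{\nu_{2\oplus}}(\mathbb E[Y\mid X])$.

## 3. Linearizations

In this section we define the methods under comparison and evaluate the tangent space transformation.

### 3.1. Idea: Allowing an Arbitrary Transformation

Let $(\nu_1,\nu_2)$ take values in $\mathcal G(\mathbb R^{d_1})\times\mathcal G(\mathbb R^d)$, where $d_1$ is unrestricted. Assume that $\nu_2$ is square integrable, and call its law $Q$ the response law. The Bayes risk is
$$\mathcal R_*=\inf_g\mathbb E\,d_W^2(\nu_2,g(\nu_1)),$$
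with the infimum over Borel maps into $\mathcal G(\mathbb R^d)$.

A *linearization of dimension $m$* is a pair of Borel maps $\Phi:\mathcal G(\mathbb R^d)\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathcal G(\mathbb R^d)$, with $\Phi$ integrable under $Q$. Its risk is
$$\mathcal R(\Phi,\Psi)=\mathbb E\,d_W^2\Big(\nu_2,\Psi\big(\mathbb E[\Phi(\nu_2)\mid\nu_1]\big)\Big).$$
The method receives the exact conditional mean, so there is no estimation error.

Let $\rho(\Phi,\Psi;Q)$ be the infimum of all $\rho\ge1$ such that $\mathcal R(\Phi,\Psi)\le\rho\,\mathcal R_*$ for every joint law with response law $Q$. We define
$$\rho_d(m)=\sup_Q\ \inf_{(\Phi,\Psi)\text{ of dimension }m}\rho(\Phi,\Psi;Q).$$
Both maps may depend on $Q$ in any way. This includes the choice of the Fréchet mean as reference.

### 3.2. The Tangent Space Transformation

**Proposition 1.**

(a) *If $\Sigma_*$ has condition number $\kappa$, then $\rho(\varphi_{\mu_*},\xi_{\mu_*};Q)\le2\kappa$ for every $Q$.*

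(b) *Let $d\ge2$ and $\kappa\ge2$. There is a joint law satisfying the basic model of [13], whose response has a unique Fréchet mean with covariance of condition number $\kappa$, such that*
$$\mathcal R(\varphi_{\nu_{2\oplus}},\xi_{\nu_{2\oplus}})\ge\tfrac12,\qquad\mathcal R_*\le6/\kappa.$$
*Under this law, direct regression of the mean and covariance matrix has risk at most $12/\kappa$.*

The worst-case ratio therefore lies between $\kappa/12$ and $2\kappa$. This does not conflict with the rates in [13], which measure distance to the model's own regression map. Taking the standard Gaussian as reference in (a) gives $\rho_d(m)\le2$ for $m\ge d(d+3)/2$.

### 3.3. Comparison with the Univariate Case

For $d=1$, the mean and standard deviation give a linearization with ratio one. To treat higher dimensions, let $Q_{d,r}$ be the law of $N(0,\Pi)$, where $\Pi$ is the orthogonal projection onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$. By Section 2.1 with $S=(d/r)\Pi$, its unique Fréchet mean is $N(0,(r/d)^2I)$.

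**Proposition 2.** *For $d\ge2$, every finite-dimensional linearization satisfies $\rho(\Phi,\Psi;Q_{d,1})>1$.*

## 4. Lower Bound for the Prediction Risk

We now quantify the loss in terms of the number of coordinates.

**Theorem 1 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $k$ be an integer with $9\le k\le c\,d^{1/4}$, let $m+1\le d^{k/4}$, and put $r=\lfloor\sqrt d\rfloor$. For every $Q_{d,r}$-integrable $\Phi:\mathcal G(\mathbb R^d)\to\mathbb R^m$, there is a joint law with response law $Q_{d,r}$ such that, for every $\Psi$,*
$$\mathcal R(\Phi,\Psi)\ \ge\ \mathcal R_*+\frac{cr}k\ \ge\ \Big(1+\frac ck\Big)\mathcal R_*.$$
*Under this law, $\mathbb E[\Phi(\nu_2)\mid\nu_1]$ is a linear function of the mean vector of $\nu_1$.*

The response law is known in advance and its Fréchet mean is isotropic. The loss is thus caused neither by poor conditioning of that mean nor by a wrong linear model. For $\Phi=\varphi_{\nu_{2\oplus}}$, the basic model of [13] holds exactly.

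The construction starts from two Gaussians supported on nearly orthogonal subspaces, which have many near-optimal midpoints. Further responses, overlapping these subspaces only slightly, break the tie in one of two directions. The overlaps in the two cases share $4k$ moments, while their mean absolute values differ by order $1/k$. After a random rotation, $d^{k/4}$ transformed means are too few to separate the cases.

**Remark 1 (Nonsingular responses).** One can apply the theorem to $\Pi\mapsto\Phi(N(0,\Pi+d^{-2}I))$ and then add $d^{-2}I$ to each response covariance. The square root of each risk changes by at most $d^{-1/2}$. The bound on the ratio therefore holds for nonsingular responses, with a smaller constant.

## 5. A Transformation Attaining the Bound

For $A\succeq0$ and $t>0$, let $R_t(A)=(I+itA)^{-1}$. Our construction rests on the identity
$$d_B^2(A,B)=-\frac1\pi\int_0^\infty\log\det(I-\Delta_t^*\Delta_t)\,\frac{dt}{t^2},\qquad\Delta_t=\Delta_t(A,B)=R_t(A)-R_t(B).\tag{2}$$
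Replacing the logarithm by a suitable polynomial of degree less than $k$ causes a relative error $O(1/k)$. We then fold the infinitely many scales $t$ into finitely many coordinates.

Let $k\ge2$ be even, and put
$$\beta=(dk)^{-10},\qquad t_j=e^{j\beta^2}\ \ (j\in\mathbb Z),\qquad J=\beta^{-3},\qquad\Theta=t_J=e^{1/\beta}.$$
The transformation $\Phi_k$ sends $N(a,A)$ to the following coordinates.

- The entries of $a$, and $\operatorname{tr}A$.
- The real and imaginary parts of the entries of $A^{1/2+il/k}$ for $l=0,\dots,k^2$, where $0^{1/2+is}=0$.
- For $0\le j<J$ and every monomial $\chi$ of degree at most $2k$ in the $2d^2$ real coordinates of a complex matrix, the number
$$\sum_{n\in\mathbb Z}\Theta^{-n/4}\big[\chi(R_{t_j\Theta^n}(A))-\chi(I)\big].\tag{3}$$

Given a vector $y$, the map $\Psi_k$ selects a finitely supported law under which $\Phi_k$ has mean $y$, and returns a Fréchet mean of that law.

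**Theorem 2 (Upper Bound).** *Let $d\ge2$ and let $k\ge2$ be even. The map $\Phi_k$ is continuous and has at most $d^{Ck}$ coordinates, and $\Psi_k$ can be chosen Borel. For every square integrable response law $Q$,*
$$\rho(\Phi_k,\Psi_k;Q)\le1+\frac Ck.$$

The same pair works for all $Q$, whereas Theorem 1 allows the pair to depend on $Q$. Together they give our main conclusion.

**Corollary 1.** *There are universal constants $d_0$ and $\varepsilon_0>0$ such that the following hold. For $d\ge d_0$ and $d(d+3)/2\le m\le\exp(d^{1/4})$,*
$$c\,\frac{\log d}{\log m}\le\rho_d(m)-1\le C\,\frac{\log d}{\log m}.$$
*For $d^{-1/4}\le\varepsilon\le\varepsilon_0$, the least $m$ with $\rho_d(m)\le1+\varepsilon$ lies between $d^{c/\varepsilon}$ and $d^{C/\varepsilon}$.*

## 6. Conclusion

We have determined, up to constants and in the range of Corollary 1, how far the strategy of [13] can be improved by changing the transformation. Its dependence on the condition number can be removed, and the ratio can be brought arbitrarily close to one. The number of coordinates required grows like $d^{\Theta(1/\varepsilon)}$.

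These are population results. We make no claim about the sample size or computation needed to use $(\Phi_k,\Psi_k)$. The constant in Theorem 1 is small, so that theorem concerns large $d$. The exact decay of $\rho_d(m)-1$ for fixed $d$ remains open.

## Appendix A. Proofs of the Propositions

**Proof of Proposition 1.** (a) Write $\varphi=\varphi_{\mu_*}$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma_*$. Put $\tilde A=\Sigma_*^{1/2}A\Sigma_*^{1/2}$, and likewise $\tilde B$. By (1) and the factor formula for $d_B$,
$$\lambda_{\min}\|(S_A-S_B)\Sigma_*^{1/2}\|_F^2\le d_H^2(\tilde A,\tilde B)\le2d_B^2(\tilde A,\tilde B)\le2\lambda_{\max}d_B^2(A,B).$$
Hence $\|\varphi\mu-\varphi\mu'\|_{\mu_*}^2\le2\kappa\,d_W^2(\mu,\mu')$. The factor formula also shows that $\xi_{\mu_*}$ is 1-Lipschitz. With $Y=\varphi\nu_2$ and any predictor $g$,
$$\mathcal R(\varphi,\xi_{\mu_*})\le\mathbb E\|Y-\mathbb E[Y\mid\nu_1]\|_{\mu_*}^2\le\mathbb E\|Y-\varphi g(\nu_1)\|_{\mu_*}^2\le2\kappa\,\mathbb E\,d_W^2(\nu_2,g(\nu_1)).$$

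(b) We take $d=2$; for larger $d$, append independent standard Gaussian coordinates. Let $\Sigma_*=\operatorname{diag}(\kappa,1)$, $\theta^2=3/\kappa$ and $u_\pm=(\pm\theta,1)^\top$. Let $x$ be a uniform sign. Given $x=1$, let $S=u_\pm u_\pm^\top$ with equal probabilities. Given $x=-1$, let $S=\operatorname{diag}(2-\theta^2,1)\succ0$. Set $\nu_1=N(x,1)$ and $\nu_2=N(0,S\Sigma_*S)$.

We have $\mathbb E[S-I\mid x]=x\operatorname{diag}(\theta^2-1,0)$. By Section 2.1 the unique Fréchet mean is $N(0,\Sigma_*)$, and the basic model holds.

Given $x=-1$, all three predictors under comparison have zero loss. Given $x=1$, the response covariance is $4u_\pm u_\pm^\top$, and the losses are as follows.

- The tangent space prediction has covariance $\operatorname{diag}(\kappa\theta^4,1)$. The second coordinates of response and prediction have standard deviations 2 and 1, so the loss is at least 1.
- The covariance $\operatorname{diag}(0,4)$ has loss $4\theta^2=12/\kappa$.
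- Direct regression predicts $4\operatorname{diag}(\theta^2,1)$, with loss $8(1+\theta^2)-8\sqrt{1+\theta^4}\le24/\kappa$.

Multiplying by $\mathbb P(x=1)=1/2$ proves the claims. ∎

**Proof of Proposition 2.** Write $Q=Q_{d,1}$ and $\Pi=uu^\top$. Then $d_B^2(\Pi,B)=1+\operatorname{tr}B-2(u^\top Bu)^{1/2}$.

The functions $f_s=(1+su_1^2)^{1/2}$, $s>0$, are linearly independent in $L^1(Q)$. Indeed, the Taylor coefficients in $u_1^2$ of a linear relation give a Vandermonde system. So some $f_s$ lies outside the span of $1$ and the coordinates of $\Phi$. By the Hahn–Banach theorem, there is a bounded $h$ with
$$Q(h)=0,\qquad Q(h\Phi)=0,\qquad Q(hf_s)\ne0.$$

Put $z=Q(f_s)$, $P=f_sQ/z$ and $B_0=(I+se_1e_1^\top)/(dz)^2$. The function $B\mapsto\int d_B^2(\Pi,B)\,dP$ is strictly convex, and its gradient at $B_0$ is $I-d\int uu^\top dQ=0$. Thus $N(0,B_0)$ is the unique Fréchet mean of $P$.

For small $\tau>0$, the measures $P^\pm=P\pm\tau hQ$ are probability laws with the same mean of $\Phi$. A common Fréchet mean of $P^\pm$ would be one of $P$, hence $N(0,B_0)$. Stationarity under scaling of $B_0$ would then give $\operatorname{tr}B_0=P^\pm(f_s)/(dz)$ for both signs, contradicting $Q(hf_s)\ne0$.

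For small $\delta>0$, let the predictor take three values with probabilities $\delta/2,\delta/2,1-\delta$. Let the conditional response laws be $P^+$, $P^-$ and $(Q-\delta P)/(1-\delta)$. The linearization makes the same prediction at the first two values, so $\mathcal R(\Phi,\Psi)>\mathcal R_*$. ∎

## Appendix B. Proof of the Lower Bound

To prove Theorem 1, we use three lemmas.

**Lemma 1.** *For every $k\ge1$ there are probability laws $\alpha^\pm$ on $[-\frac12,\frac12]$ with equal moments up to order $4k$, such that $\ell_\pm=\int|t|\,d\alpha^\pm$ satisfy*
$$\ell_+-\ell_-\ge\frac1{72\pi k},\qquad\ell_++\ell_-\le\frac2k.$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$. The Fejér kernel
$$F=\frac{\sin^2k\theta}{\sin^2\theta}=\sum_{|l|<k}(k-|l|)e^{2il\theta}$$
has $\langle F\rangle=k$ and $\langle F^2\rangle=(2k^3+k)/3$. The density $w=F^2/\langle F^2\rangle=\sum_{|l|\le2k-2}w_le^{2il\theta}$ has $w_l\ge0$ and $\sum_lw_l=w(0)\ge k$.

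Let $\alpha^\pm$ be the law of $\frac12\sin\theta$ under the density $w\,(1\mp\cos8k\theta)$. All frequencies of $w\cos8k\theta$ exceed $4k$ in absolute value. Hence these are probability densities, and the moments agree up to order $4k$.

The coefficient of $e^{2ij\theta}$ in $|\sin\theta|$ is $-2/(\pi(4j^2-1))$. Therefore
$$\ell_+-\ell_-=-\langle|\sin\theta|\,w\cos8k\theta\rangle=\sum_l\frac{2w_l}{\pi(4(4k+l)^2-1)}\ge\frac{2k}{144\pi k^2}.$$
Finally, $\ell_++\ell_-=\langle|\sin\theta|\,w\rangle\le\langle w\sin^2\theta\rangle^{1/2}\le(\langle F\rangle/\langle F^2\rangle)^{1/2}\le2/k$. ∎

Define $D^\pm=\sum_{j=1}^rs_jo_jo_j^\top$, where $(o_j)$ is a uniformly random orthonormal basis of $\mathbb R^r$ and the $s_j$ are drawn independently from $\alpha^\pm$, independently of the basis. Let $G,G'$ be standard Gaussian $d\times r$ matrices, independent of each other and of $D^\pm$. Put
$$\mathsf T^\pm f(G)=\mathbb E\Big[f\big(GD^\pm+G'(I-(D^\pm)^2)^{1/2}\big)\,\Big|\,G\Big].$$

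**Lemma 2.** *As an operator on Gaussian $L^2$, $\mathsf T^+-\mathsf T^-$ has norm at most $2r(4k/r)^{2k}$.*

*Proof.* We use Mehler's formula [8, Chapter 4]. For a symmetric contraction $H$ and a standard Gaussian vector $g$, the operator $f\mapsto\mathbb Ef(H\,\cdot+(I-H^2)^{1/2}g)$ preserves each Wiener chaos. On the $n$th chaos, identified isometrically with the symmetric $n$-tensors, it acts as $H^{\otimes n}$. Here $H=D^\pm\otimes I_d$, so it suffices to bound $\|\mathbb E(D^+)^{\otimes n}-\mathbb E(D^-)^{\otimes n}\|$ for every $n$.

For independent uniform unit vectors $o,o'\in\mathbb R^r$,
$$\omega:=\|\mathbb E(oo^\top)^{\otimes4k}\|\le\|\mathbb E(oo^\top)^{\otimes4k}\|_F=\big(\mathbb E\langle o,o'\rangle^{8k}\big)^{1/2}\le\Big(\frac{(8k-1)!!}{r^{4k}}\Big)^{1/2}\le\Big(\frac{4k}r\Big)^{2k}.$$

Change the laws of $s_1,\dots,s_r$ from $\alpha^+$ to $\alpha^-$ one at a time. At one step, write $D=D_0+s\,oo^\top$, where $s$ is independent of $(D_0,o)$ and $\|D_0\|\le\frac12$. The change in $\mathbb ED^{\otimes n}$ is, up to sign,
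$$\sum_{S\subset\{1,\dots,n\},\ |S|>4k}\Big(\int s^{|S|}\,d(\alpha^+-\alpha^-)\Big)\,\mathbb E\big[(oo^\top)^{\otimes S}\otimes D_0^{\otimes S^c}\big].$$
The scalar factor is at most $2\cdot2^{-|S|}$ in absolute value. Fix $S'\subset S$ with $|S'|=4k$. Then
$$\pm(oo^\top)^{\otimes S}\otimes D_0^{\otimes S^c}\preceq2^{-(n-|S|)}(oo^\top)^{\otimes S'}\otimes I,$$
so the expectation has norm at most $2^{-(n-|S|)}\omega$. There are at most $2^n$ terms. Each of the $r$ steps thus contributes at most $2\omega$. ∎

The next lemma turns approximate agreement of transformed means into exact agreement, while preserving the response law.

**Lemma 3.** *Let $P_Z^\pm$ be probability laws depending measurably on a random variable $Z$. Put $P_Z=(P_Z^++P_Z^-)/2$, $\sigma_Z=(P_Z^+-P_Z^-)/2$ and $Q=\mathbb EP_Z$. Suppose that $\mathbb E|\sigma_Z(\phi)|\le\gamma\|\phi\|_{L^2(Q)}$ for all bounded $\phi$. Let $\Phi$ be a $Q$-integrable map into $\mathbb R^m$, and let $0<\eta<1$ satisfy $\gamma(m+1)^{3/2}\le\eta^{5/2}$. Then there are probability laws $\tilde P_Z^\pm$ such that, almost surely,*
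$$\tilde P_Z:=\frac{\tilde P_Z^++\tilde P_Z^-}2=\frac{P_Z+\eta Q}{1+\eta},\qquad\tilde P_Z^+(\Phi)=\tilde P_Z^-(\Phi),$$
*and $\mathbb E\|\tilde P_Z^\pm-P_Z^\pm\|_{TV}\le5\eta$.*

*Proof.* The span of $1$ and the coordinates of $\Phi$ in $L^1(Q)$ has dimension $l\le m+1$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $\phi_1,\dots,\phi_l$ with $Q(|\phi_j|)=1$, together with functions $|\psi_j|\le1$ satisfying $Q(\phi_i\psi_j)=\delta_{ij}$. Any fixed $Q$-null set is $P_Z$-null almost surely, so the choice of representatives does not matter.

Let $S=\{\max_j|\phi_j|\le l/\eta\}$ and $c_j=\sigma_Z(\phi_j1_S)$. Markov's inequality gives $Q(S^c)\le\eta$. Since $Q(\phi_j^21_S)\le l/\eta$,
$$\mathbb E\sum_j|c_j|\le l\gamma\sqrt{l/\eta}\le\eta^2.$$
The event $\sum_j|c_j|>\eta$ therefore has probability at most $\eta$. Set $\tau_Z=0$ on this event, and otherwise set
$$\tau_Z=1_S\,\sigma_Z-\sum_jc_j\psi_jQ.$$
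Then $\tau_Z$ annihilates every $\phi_j$, hence also $1$ and $\Phi$. Moreover, $|\tau_Z|\le P_Z+\eta Q$ and $\mathbb E\|\tau_Z-\sigma_Z\|_{TV}\le3\eta$.

The laws $\tilde P_Z^\pm=(P_Z+\eta Q\pm\tau_Z)/(1+\eta)$ satisfy the two identities. The final bound follows from $\tilde P_Z^\pm-P_Z^\pm=\eta(Q-\tilde P_Z^\pm)\pm(\tau_Z-\sigma_Z)$. ∎

**Proof of Theorem 1.** We may assume $c\le1/8$. Put $\eta=d^{-1/4}$. Then $2r\le d$, $\sqrt{r/d}\le\eta$ and $4k/r\le\eta$.

*Step 1: the joint law.* Let $Z=(G_+,G_-)$ be a pair of independent standard Gaussian $d\times r$ matrices, and let $b$ be an independent uniform sign. Given $(Z,b)$, draw $Y$ by one of four equally likely rules:
$$\text{(i), (ii)}\quad Y=\frac{G_+\pm G_-}{\sqrt2};\qquad\quad\text{(iii), (iv)}\quad Y=G_\pm D+G'(I-D^2)^{1/2}.$$
Here $G'$ is a fresh standard Gaussian matrix. The matrix $D$ is a fresh copy of $D^b$ in rule (iii), which uses $G_+$, and of $D^{-b}$ in rule (iv), which uses $G_-$.

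Let $U=Y(Y^\top Y)^{-1/2}$, and let $P_Z^b$ be the conditional law of $N(0,UU^\top)$. Unconditionally $Y$ is standard Gaussian, so $\mathbb EP_Z=Q_{d,r}$.

For bounded $\phi$, put $f(Y)=\phi(N(0,UU^\top))$. Then
$$\sigma_Z(\phi)=\tfrac18\big[(\mathsf T^+-\mathsf T^-)f(G_+)-(\mathsf T^+-\mathsf T^-)f(G_-)\big].$$
By Lemma 2, the first hypothesis of Lemma 3 holds with $\gamma=d^{1/2-k/2}$. Since $k\ge9$, we also have $\gamma(m+1)^{3/2}\le d^{1/2-k/8}\le\eta^{5/2}$.

Draw $\nu_2$ from the corrected law $\tilde P_Z^b$. Its marginal law is $Q_{d,r}$, and $y(Z)=\tilde P_Z^b(\Phi)$ does not depend on $b$. Let $\nu_1$ have identity covariance and mean vector $(y(Z),\operatorname{vec}Z,b)$. Then $\mathbb E[\Phi(\nu_2)\mid\nu_1]=y(Z)$, which proves the linearity assertion. The Bayes predictor sees $(Z,b)$, while the prediction $\Psi(y(Z))$ depends only on $Z$.

*Step 2: a formula for the risk.* For a law $P$ on centered Gaussians whose covariances $\Pi$ are rank-$r$ projections, define
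$$V(P)=\max_{\|M\|_F=1}\int\|\Pi M\|_{\rm nuc}\,dP.$$
For $\|M\|_F=1$ and $x\ge0$, we have $d_B^2(\Pi,x^2MM^\top)=r+x^2-2x\|\Pi M\|_{\rm nuc}$. The least risk under $P$ is thus $r-V(P)^2$, and in particular $\mathcal R_*\le r$.

The function $V$ is convex and $\sqrt r$-Lipschitz for $\|\cdot\|_{TV}$. Rule (i) gives $\tilde P_Z$ an atom of mass at least $1/8$, so $V(\tilde P_Z)\ge\sqrt r/8$. We apply $x^2-y^2\ge2y(x-y)$, and note that $\mathbb E[V(\tilde P_Z^b)\mid Z]\ge V(\tilde P_Z)$ by convexity. This gives
$$\begin{aligned}\mathcal R(\Phi,\Psi)-\mathcal R_*&\ge\mathbb E\big[V(\tilde P_Z^b)^2-V(\tilde P_Z)^2\big]\ge\frac{\sqrt r}4\,\mathbb E\big[V(\tilde P_Z^b)-V(\tilde P_Z)\big]\\&\ge\frac{\sqrt r}4\Big(\mathbb E\big[V(P_Z^b)-V(P_Z)\big]-10\eta\sqrt r\Big).\end{aligned}\tag{4}$$

*Step 3: passing to orthonormal frames.* If $\sqrt d\,W$ is a standard Gaussian $d\times n$ matrix with $n\le d$, then
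$$\mathbb E\|W-W(W^\top W)^{-1/2}\|_F^2\le\mathbb E\|W^\top W-I\|_F^2=n(n+1)/d.\tag{5}$$
For $W=[G_+,G_-]/\sqrt d$, write $[O_+,O_-]=W(W^\top W)^{-1/2}$. Under rules (i) and (ii), put $X=(O_+\pm O_-)/\sqrt2$ and $E=0$. Under rules (iii) and (iv), put $X=O_\pm D$ and $E=G'(I-D^2)^{1/2}/\sqrt d$.

Applying (5) to $Y/\sqrt d$ and to $W$ gives
$$\mathbb E\|U-X-E\|_F\le(\sqrt2+\sqrt6)\,r/\sqrt d.$$
For $\|M\|_F=1$, we also have
$$\mathbb E[\|E^\top M\|_{\rm nuc}\mid Z,b]\le\sqrt r\,\mathbb E[\|E^\top M\|_F^2\mid Z,b]^{1/2}\le r/\sqrt d.$$
Since $\|UU^\top M\|_{\rm nuc}=\|U^\top M\|_{\rm nuc}$, there is a variable $\zeta(Z,b)$ with $\mathbb E\zeta\le5\eta\sqrt r$ such that
$$\Big|\int\|\Pi M\|_{\rm nuc}\,dP_Z^b-\mathbb E[\|X^\top M\|_{\rm nuc}\mid Z,b]\Big|\le\zeta\quad\text{for all }\|M\|_F=1.\tag{6}$$

*Step 4: the gain from knowing $b$.* Take $M=(x_+O_+O_+^\top+x_-O_-O_-^\top)/\sqrt r$, where $(x_+,x_-)$ is the unit vector proportional to $(\ell_b,\ell_{-b})$. Under rules (i) and (ii), $\|X^\top M\|_{\rm nuc}=\sqrt{r/2}$. Under (iii) and (iv), its means are $x_+\ell_b\sqrt r$ and $x_-\ell_{-b}\sqrt r$. Thus
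$$\mathbb E[\|X^\top M\|_{\rm nuc}\mid Z,b]=\frac{\sqrt r}4\Big(\sqrt2+\sqrt{\ell_+^2+\ell_-^2}\Big).\tag{7}$$

Now let $M$ be arbitrary with $\|M\|_F=1$, and average over $b$. The frames in rules (i) and (ii) are orthogonal to each other. By $\|X^\top M\|_{\rm nuc}\le\sqrt r\|X^\top M\|_F$ and the Cauchy–Schwarz inequality, their two nuclear norms sum to at most $\sqrt{2r}$. For the other two rules,
$$\mathbb E[\|DO_\pm^\top M\|_{\rm nuc}\mid Z]\le\mathbb E\Big[\sum_j|s_j|\,\|M^\top O_\pm o_j\|\,\Big|\,Z\Big]\le\frac{\ell_++\ell_-}2\sqrt r\,\|O_\pm^\top M\|_F.$$
Using $\|O_+^\top M\|_F+\|O_-^\top M\|_F\le\sqrt2$, we obtain
$$\mathbb E[\|X^\top M\|_{\rm nuc}\mid Z]\le\frac{\sqrt r}4\Big(\sqrt2+\frac{\ell_++\ell_-}{\sqrt2}\Big).\tag{8}$$

By Lemma 1, the right side of (7) exceeds that of (8) by at least
$$\frac{\sqrt r}{16}\cdot\frac{(\ell_+-\ell_-)^2}{\ell_++\ell_-}\ge\frac{c_1\sqrt r}k$$
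for a universal $c_1>0$. Combining this with (4) and (6) gives
$$\mathcal R(\Phi,\Psi)-\mathcal R_*\ge\frac r4\Big(\frac{c_1}k-20\eta\Big).$$
The theorem follows with $c=\min\{1/8,\,c_1/40\}$. ∎

## Appendix C. Proof of the Upper Bound

The matrices $2R_t(A)-I$ are unitary. Hence the difference of any two resolvents is a contraction, even at different values of $t$. With $\Omega_t=R_t(A)+R_t(B)-I$, the parallelogram identity gives
$$\Delta_t^*\Delta_t+\Omega_t^*\Omega_t=I.\tag{9}$$
Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $A$ and $B$, and put $w_{ij}=\langle u_i,v_j\rangle^2$. For any scalar function $g$,
$$\|g(A)-g(B)\|_F^2=\sum_{i,j}w_{ij}|g(\lambda_i)-g(\mu_j)|^2.$$

**Lemma 4.** *For $A,B\succeq0$, identity (2) holds and $\|\Delta_t\|_F^2\le4t\,d_B^2(A,B)$. Moreover, with $0/0=0$,*
$$T(A,B):=\frac1\pi\int_0^\infty\|\Delta_t\|_F^2\,\frac{dt}{t^2}=\sum_{i,j}w_{ij}\frac{(\lambda_i-\mu_j)^2}{2(\lambda_i+\mu_j)}\le d_B^2(A,B).$$

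*Proof.* We have $\Omega_t=R_t(A)(I+t^2AB)R_t(B)$. By (9),
$$-\log\det(I-\Delta_t^*\Delta_t)=\log\det(I+t^2A^2)+\log\det(I+t^2B^2)-2\log\det(I+t^2AB).$$
Identity (2) follows from $\int_0^\infty\log(1+t^2x^2)\,t^{-2}dt=\pi x$ for $x\ge0$. Since $-\log(1-x)\ge x$, it implies $T\le d_B^2$.

Next,
$$\|\Delta_t\|_F^2=\sum_{i,j}w_{ij}\frac{t^2(\lambda_i-\mu_j)^2}{(1+t^2\lambda_i^2)(1+t^2\mu_j^2)}.$$
Integration gives the formula for $T$. The inequality $t(\sqrt\lambda+\sqrt\mu)^2\le2(1+t^2\lambda^2)(1+t^2\mu^2)$ gives $\|\Delta_t\|_F^2\le2t\,d_H^2$, and we apply (1). ∎

**Lemma 5.** *Let $k\ge2$ be even and $\Lambda=8k^4$. There is a real polynomial $f$ of degree at most $2k$ in the real coordinates of a complex $d\times d$ matrix, with $f(0)=0$, such that*
$$\|\nabla f(X)\|_F\le\Lambda\min\{\|X\|_F^2,\sqrt d\}\quad\text{whenever }\|X\|\le1,\tag{10}$$
*and, for all $A,B\succeq0$,*
$$0\le d_B^2(A,B)-T(A,B)-\frac1\pi\int_0^\infty f(\Delta_t)\,\frac{dt}{t^2}\le\frac Ck\,d_B^2(A,B).\tag{11}$$

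*Proof.* Define a polynomial $K$ of degree $k-1$ by $K(\sin^2\theta)=\sin^2k\theta/(k^2\sin^2\theta)$. It satisfies $K(0)=1$, $K(1)=0$ and $0\le K(s)\le\min\{1,1/(k^2s)\}$ on $[0,1]$. Put
$$p(x)=\int_{1-x}^1\frac{1-K(s)}s\,ds,\qquad q(x)=p(x)-x,\qquad f(X)=\operatorname{tr}q(X^*X).$$

Markov's polynomial inequality states that $\sup|g'|\le2n^2\sup|g|$ on $[0,1]$ when $\deg g\le n$. It gives $|K'|\le2k^2$, hence $|p'|\le2k^2$, and then $|p''|\le4k^4$. Since $q'(0)=-K(1)=0$, we get $|q'(x)|\le4k^4x$. Now (10) follows from $\nabla f(X)=2Xq'(X^*X)$.

Let $n_t(s)$ count the eigenvalues of $\Omega_t^*\Omega_t$ that are at most $s$. We have $-\log(1-x)-p(x)=\int_{1-x}^1K(s)s^{-1}ds$. By (2) and (9), the middle expression in (11) therefore equals
$$\int_0^1\frac{K(s)}s\,\mathcal N(s)\,ds,\qquad\text{where}\quad\mathcal N(s)=\frac1\pi\int_0^\infty n_t(s)\,\frac{dt}{t^2}.\tag{12}$$
We claim that
$$\mathcal N(s)\le64\sqrt s\,T(A,B)\qquad(0<s\le2^{-8}).\tag{13}$$

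Let $x$ be a unit eigenvector counted by $n_t(s)$, and put $h(z)=z/(1+z^2)$. The imaginary part of $x^*\Omega_tx$ gives
$$x^*\big(h(tA)+h(tB)\big)x\le\sqrt s.$$
For $t'=16\sqrt s\,t\le t$ and $\lambda\ge0$,
$$\Big|\frac1{1+it'\lambda}-\frac1{1+it\lambda}\Big|^2\le h(t\lambda)\,\frac{t\lambda}{1+t'^2\lambda^2}\le\frac{h(t\lambda)}{32\sqrt s}.$$
These two bounds imply $\|(\Delta_{t'}-\Delta_t)x\|^2\le1/16$. By (9), $\|\Delta_tx\|\ge3/4$, so $\|\Delta_{t'}x\|\ge1/2$. Summing over orthonormal eigenvectors gives $n_t(s)\le4\|\Delta_{t'}\|_F^2$. Integration in $t$ proves (13).

The part of (12) with $s\le2^{-8}$ is thus at most $64T\int_0^1K(s)s^{-1/2}ds\le256\,T/k$. On the remaining part, $K(s)/s\le2^{16}/k^2$. Since $\int_0^1n_t(s)\,ds=\|\Delta_t\|_F^2$, that part is at most $2^{16}T/k^2$. Finally, $T\le d_B^2$. ∎

**Proof of Theorem 2.**

*Step 1: the maps.* The $n$th term of (3) is $O(\Theta^{-n/4}\min\{1,\Theta^n\|A\|\})$, with a constant depending on $d$ and $k$. The series converges locally uniformly, and its absolute sum is $O(1+\|A\|)$. So $\Phi_k$ is continuous, it is integrable under every square integrable law, and we may integrate (3) term by term. Its dimension is
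$$m\le d+1+2d^2(k^2+1)+(dk)^{30}(2d^2+1)^{2k}\le d^{Ck}.$$

The mean of $\Phi_k$ under any square integrable law lies in the convex hull of its range. By Carathéodory's theorem, it is also the mean under a law with at most $m+1$ atoms. Tuples consisting of weights, atoms and a Fréchet mean of that law form a closed subset of a Euclidean space. The mean of $\Phi_k$ is a continuous function on this $\sigma$-compact set, so it has a Borel right inverse on its image. This defines $\Psi_k$ on the convex hull, and we take $\Psi_k$ constant elsewhere.

*Step 2: reduction to two laws.* Let $P,P'$ be square integrable laws with $P(\Phi_k)=P'(\Phi_k)$. It suffices to show that every Fréchet mean of $P'$ is within a factor $1+C/k$ of optimal for $P$. We then apply this to the conditional law of $\nu_2$ and integrate.

The optimal mean vectors for $P$ and $P'$ agree, so only covariances matter. Put
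$$L(B)=\int d_B^2(A,B)\,dP,\qquad L'(B)=\int d_B^2(A,B)\,dP',\qquad\delta=P-P'.$$
The coordinates include $\operatorname{tr}A$ and $A^{1/2}$, so $\delta(d_H^2(\cdot,B))=0$ for all $B$. By (1), $L\le2L'$ and $L'\le2L$.

Let $B$ minimize $L$, let $B'$ minimize $L'$, and put $v=4L(B)$. Then $L(B),L(B'),L'(B),L'(B')$ are all at most $v$. If $v=0$ we are done, so assume $v>0$. For independent covariances $A\sim P$ and $A'\sim P'$, the triangle inequality gives
$$d_B^2(B,B')\le4v,\qquad\mathbb E\,d_B^2(A,A')\le4v.\tag{14}$$
Since $L'(B')\le L'(B)$,
$$L(B')-L(B)\le\delta\big(d_B^2(\cdot,B')-d_B^2(\cdot,B)\big).\tag{15}$$
We expand the right side by (11) and bound each part by $Cv/k$. The remainder in (11) already satisfies this bound.

*Step 3: the term $T$.* For $\lambda,\mu>0$ and $x=\log(\lambda/\mu)$,
$$\frac{(\lambda-\mu)^2}{2(\lambda+\mu)}=\frac{\lambda+\mu}2-\sqrt{\lambda\mu}\,\operatorname{sech}(x/2).$$
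We have $\operatorname{sech}(x/2)=\mathbb E\cos(\omega x)$, where $\omega$ has density $2\operatorname{sech}(\pi s)$ on $(0,\infty)$. Let $\omega'=\min\{\lfloor k\omega\rfloor/k,\,k\}$. Then
$$\mathbb E[\omega^2-\omega'^2]\le\frac Ck,\qquad|\cos\omega x-\cos\omega'x|\le\frac{(\omega^2-\omega'^2)x^2}2,\qquad\sqrt{\lambda\mu}\,x^2\le4(\sqrt\lambda-\sqrt\mu)^2.$$
Define
$$\tilde T(A,B)=\tfrac12(\operatorname{tr}A+\operatorname{tr}B)-\operatorname{Re}\,\mathbb E\operatorname{tr}\big(A^{1/2+i\omega'}B^{1/2-i\omega'}\big).$$
Summing with the weights $w_{ij}$ gives $|T-\tilde T|\le C\,d_H^2/k$; pairs with $\lambda_i\mu_j=0$ contribute no error. The function $\tilde T(\cdot,B)$ is affine in the coordinates of $\Phi_k$, so $\delta$ annihilates it. By (1), $|\delta(T(\cdot,B))|\le Cv/k$, and likewise for $B'$.

*Step 4: small and large $t$.* It remains to bound
$$\frac1\pi\int_0^\infty\delta\big(f(\Delta_t(\cdot,B'))-f(\Delta_t(\cdot,B))\big)\,\frac{dt}{t^2}.\tag{16}$$
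For $t\le\beta/v$, Lemma 4 and (14) give $\|\Delta_t(B,B')\|_F\le4\sqrt\beta$. By (10),
$$|f(\Delta_t(A,B'))-f(\Delta_t(A,B))|\le4\Lambda\sqrt\beta\,\big(\|\Delta_t(A,B)\|_F^2+\|\Delta_t(A,B')\|_F^2\big).$$
Since $T\le d_B^2$, this range contributes at most $16\Lambda\sqrt\beta\,v$.

For $t\ge1/(\beta v)$, we use that $|f|\le\Lambda d$ on contractions. This range contributes at most $4\Lambda d\beta v$.

*Step 5: intermediate $t$.* Fix $t\in[\beta/v,\,1/(\beta v)]$, and choose $j\in\mathbb Z$ with $t_j\le t<t_{j+1}$. The function $g(X)=f(X-R_t(B))$ is a polynomial of degree at most $2k$. By (10), it is $\Lambda\sqrt d$-Lipschitz in Frobenius norm on the set of all resolvents. Put
$$z_n=\delta\big(g(R_{t_j\Theta^n}(\cdot))\big).$$
Shifting $j$ by $J$ only multiplies (3) by a constant. The equality $P(\Phi_k)=P'(\Phi_k)$ therefore gives
$$\sum_{n\in\mathbb Z}\Theta^{-n/4}z_n=0.$$

For $n>0$, we use $|z_n|\le\Lambda d$. For $n<0$, Lemma 4 and (14) give
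$$|z_n|\le\Lambda\sqrt d\ \mathbb E\|\Delta_{t_j\Theta^n}(A,A')\|_F\le4\Lambda\sqrt d\,\beta^{-1/2}\Theta^{n/2}.$$
Since $\Theta=e^{1/\beta}$,
$$|z_0|\le5\Lambda d\,\beta^{-1/2}\sum_{n\ge1}\Theta^{-n/4}\le C\Lambda d\beta^2.$$

We also have $\|R_t(A)-R_{t_j}(A)\|_F\le\sqrt d\,\beta^2$, because $|t\,\partial_t(1+it\lambda)^{-1}|\le1$. Consequently $|\delta(f(\Delta_t(\cdot,B)))|\le C\Lambda d\beta^2$, and likewise for $B'$. Integrating against $t^{-2}dt$, this range contributes at most $C\Lambda d\beta v$.

With $\Lambda=8k^4$ and $\beta=(dk)^{-10}$, all three contributions to (16) are at most $Cv/k$. Hence (15) gives $L(B')\le(1+C/k)L(B)$. ∎

**Proof of Corollary 1.** The function $\rho_d$ is nonincreasing, since coordinates can be padded with zeros.

For the upper bound, apply Theorem 2 with the largest even $k\ge2$ such that $d^{Ck}\le m$. If there is none, then $\log m<2C\log d$, and the bound $\rho_d(m)\le2$ suffices.

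For the lower bound, take $k=\max\{9,\lceil4\log(m+1)/\log d\rceil\}$. Then $k\le C\log m/\log d\le Cd^{1/4}/\log d$, so Theorem 1 applies for large $d$.

For the last assertion, use Theorem 2 with an even $k$ of order $1/\varepsilon$. In the other direction, let $c$ be the constant of Theorem 1, and take $\varepsilon_0=c/18$ and $k=\lfloor c/(2\varepsilon)\rfloor$. Then $9\le k\le c\,d^{1/4}$ and $c/k>\varepsilon$. So $\rho_d(m)\le1+\varepsilon$ forces $m+1>d^{k/4}$. ∎
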